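# Minimax Regret of Counterfactually Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually safe reinforcement learning penalizes the probability that an action leaves an individual worse off than a reference action would. Li, Wu and Shi (2026) bounded the regret of a two-stage method for this problem under linear Bellman completeness and feature coverage. We determine the minimax regret in their model, up to universal constants, for independent transitions and after a mild burn-in. Both statistical terms of their bound shrink by at least the product of the horizon $H$ and the feature dimension $d$. The problem turns out to be governed by $\min\{d,H\log|\mathcal A|\}$, where $\mathcal A$ is the action set, rather than by $d$. Our main algorithm regresses successive value increments on fresh batches and returns a stationary greedy policy. Its guarantee also covers dependent trajectories, without mixing conditions. The matching lower bounds hold for every copula of the potential outcomes.

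## 1. Introduction

A policy with a high average outcome can still hurt many of the people it treats. Li, Wu and Shi (2026), henceforth LWS, address this by subtracting $\beta$ times the counterfactual harm rate from each outcome. They estimate the harm rate and then run fitted Q-iteration (FQI) on the adjusted outcomes.

Write $H=(1-\gamma)^{-1}$. Suppose there are $n$ transitions, $d$ features with coverage $\lambda_0$, outcomes bounded by $M$, and a harm estimate with uniform error $\epsilon_n$. Theorem 1 of LWS bounds the regret after $K$ iterations by a multiple of

$$
\frac{H^2\sqrt d\,\beta\epsilon_n}{\lambda_0}+\frac{MH^3d\log n}{\lambda_0\sqrt n}+\gamma^K(M+\beta)H^2 .\tag{1}
$$

(We display the factor $\beta$ that converts harm error into utility error.) This article asks how much of (1) is necessary.

### 1.1 Motivation

Consider a care plan made of $k$ binary choices. Each visit allows one choice to be revised, and every choice has a small unknown effect on a slowly moving health index. With $k$ unknown effects, a policy has $2^k$ plans with which to fit the noise, and this costs a factor $\sqrt k$ in regret. However, only about $H$ revisions can be made before discounting takes over. The cost should therefore stop growing at $\sqrt H$, however many features there are.

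An analysis that is uniform over all linear value functions cannot detect this saturation. We show that it occurs in every Bellman complete linear model, and that this example is essentially the worst case.

### 1.2 Contribution

Define

$$
d_*=\min\{d,\;H\log|\mathcal A|\},\qquad
\mathfrak R=\min\left\{MH,\;\frac{H\beta\epsilon_n}{\sqrt{\lambda_0}}+MH^2\sqrt{\frac{d_*}{\lambda_0n}}\right\}.\tag{2}
$$

First, we attain regret of order $\mathfrak R$ (Theorem 1 and Proposition 1). Since $\lambda_0\le 1/d$, each of the first two terms of (1) improves by a factor of order at least $Hd$.

Second, we prove that no learner does better (Theorem 2). As an illustration, take two actions, $d\ge H$, $\lambda_0\asymp1/d$, $M=1$ and a known harm rate. A small regret $\varepsilon$ then requires $\Theta(dH^5/\varepsilon^2)$ independent transitions. Bound (1) asks for $d^4H^6/\varepsilon^2$, and a sharp uniform-convergence analysis asks for $d^2H^4/\varepsilon^2$.

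Third, although the term linear in $\epsilon_n$ is unavoidable in general, we reduce it to second order under Gaussian marginals (Proposition 2).

### 1.3 Related Work

Kallus (2022) and Wu et al. (2024) study the fraction harmed by a single treatment, and Ben-Michael et al. (2022) learn policies with counterfactual utilities. The sequential formulation and the two-stage design used here are due to LWS. Their second term comes from Hu et al. (2025), who also obtain faster rates under a margin condition that we do not assume.

Bellman residual minimization (Antos et al., 2008) is known to save a factor $H$ over FQI (Xie and Jiang, 2020). For finite classes under concentrability, Xi and Xie (2026) show that regret of order $MH^2/\sqrt n$ is unavoidable and that the last greedy policy of FQI can lose the extra factor. Our Proposition 1, which covers the case $d_*=d$, adapts this known approach.

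For linear classes, Zanette et al. (2021) and Golowich and Moitra (2024) need only single-policy coverage, but pay at least $\sqrt d$ on top of the coverage coefficient. Sharper dimension dependence is available for policy evaluation (Duan and Wang, 2020) and for linear MDPs with finitely many feature vectors (Xiong et al., 2022). To our knowledge, neither the upper nor the lower bound with $H\log|\mathcal A|$ has appeared for offline learning under completeness.

We borrow three ideas. Estimating successive differences is recursive variance reduction (Nguyen et al., 2017), used for tabular value iteration by Jin et al. (2024). Coupling all policies through common randomness goes back to Kearns et al. (1999) and Ng and Jordan (2000). Hiding a functional behind many unobserved signs is classical; see Balakrishnan et al. (2023) and the references there.

*Paper Organization.* Section 2 sets out the model, Section 3 gives the algorithms and results, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

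## 2. Statistical Framework

The state space is standard Borel, the action set is finite with $|\mathcal A|\ge2$, and $\gamma\in(0,1)$. We observe $N$ i.i.d. individuals. Each contributes the transitions $(X_t,A_t,Y_t,X_{t+1})$ for $0\le t<T$, so $n=NT$. Let $\mu_b$ be the average over $t<T$ of the law of $(X_t,A_t)$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Data Generating Process).** Given an individual's record through $(X_t,A_t)$, the outcome $Y_t$ has mean $r(X_t,A_t)$ and $X_{t+1}$ has law $P(\cdot\mid X_t,A_t)$.

### 2.1 Counterfactual Harm

Fix a reference action $a'$. In terms of potential outcomes, the harm rate is

$$\mathrm{HR}(x,a)=\Pr\{Y_t(a)<Y_t(a')\mid X_t=x\}.$$

In particular, $\mathrm{HR}(x,a')=0$.

**Assumption 2 (Identifiability).** There is no unmeasured confounding, and the conditional copula of $(Y_t(a),Y_t(a'))$ given $X_t$ is known.

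### 2.2 Problem Definition

The mean utility is $u=r-\beta\,\mathrm{HR}$, where $\beta>0$. For a fixed initial law, let $J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tu(X_t,A_t)$. Let $\pi^*$ be a stationary maximizer, and put $\mathrm{Reg}(\pi)=J(\pi^*)-J(\pi)$. We write $Pv(x,a)=\int v\,dP(\cdot\mid x,a)$ and $\mathcal TQ=u+\gamma P\max_aQ(\cdot,a)$.

### 2.3 Regularity Assumptions

**Assumption 3 (Regularity Conditions).**

(i) $\mathcal Q=\{w^\top\phi:w\in\mathbb R^d,\ \|w\|_\infty\le W\}$, where $W>0$ and the known features satisfy $\|\phi(x,a)\|_2\le1$.

(ii) $\mathcal T\mathcal Q\subseteq\mathcal Q$.

(iii) $\Sigma=\mathbb E_{\mu_b}[\phi\phi^\top]\succeq\lambda_0I$, where $\lambda_0>0$.

(iv) $|Y_t|\le M$.

**Assumption 4 (Uniform Estimation Rate).** An estimator $\widehat{\mathrm{HR}}$, fitted on the first half of the individuals or on external data, satisfies $\|\widehat{\mathrm{HR}}-\mathrm{HR}\|_\infty\le\epsilon_n$.

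These are the assumptions of LWS, with two clarifications. First, the normalization of $\phi$ is that of Hu et al. (2025), whose lemmas LWS use. If only $\|\phi\|_\infty\le1$, replace $\lambda_0$ by $\lambda_0/d$ in our upper bounds, which then still improve on (1). Second, we fit the harm rate on half of the sample. This changes a polynomial rate $\epsilon_n$ by a constant factor.

The upper bounds use (iv) only through two consequences: $|r|\le M$, and $Y_t-r(X_t,A_t)$ is conditionally sub-Gaussian with variance proxy $M^2$. They therefore also cover Gaussian outcomes.

## 3. Minimax Safe Policy Learning

### 3.1 Safety-Aware Policy Learning from Increments

We use the following regression routine on a batch of $2m$ individuals. Pair the individuals and concatenate each pair into $2T$ transitions. For pair $j$, draw an independent offset $U_j$ uniformly from $\{0,\dots,T-1\}$. *Round* $t\in\{1,\dots,T\}$ consists of transition number $U_j+t$ from each pair $j$. Its $m$ state-action pairs are i.i.d. from $\mu_b$. For responses $y_{tj}$, set

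$$
\mathrm{LS}[y]=\frac1T\sum_{t=1}^TG_t^{+}\sum_{j=1}^m\phi_{tj}y_{tj},\qquad G_t=\sum_{j=1}^m\phi_{tj}\phi_{tj}^\top ,
$$

where $G_t^+$ is the pseudoinverse. When $T=1$, this is ordinary least squares on half of the batch.

Let $h=\lceil3H\rceil$. Batch $0$ has $m_0=\lfloor N/4\rfloor$ pairs from the first half of the individuals. Batches $k=1,\dots,K-1$ are disjoint subsets of the second half, with

$$m_k=\left\lfloor\frac N8\Big(\frac1K+\frac{2^{-k/h}}{2h}\Big)\right\rfloor$$

pairs. They fit because $\sum_{k\ge1}2^{-k/h}\le2h$. Write $\mathrm{LS}_k$ for the routine on batch $k$, and $X'$ for the next state.

**Algorithm 1 (Incremental Fitted Q-Iteration).** Throughout, $Q_k=w_k^\top\phi$ and $V_k=\max_aQ_k(\cdot,a)$.

1. Set $w_0=0$ and $w_1=\mathrm{LS}_0[Y-\beta\,\widehat{\mathrm{HR}}(X,A)]$.
2. For $k=1,\dots,K-1$, set $w_{k+1}=w_k+\gamma\,\mathrm{LS}_k[V_k(X')-V_{k-1}(X')]$.
3. Return $\hat\pi(x)\in\arg\max_aQ_K(x,a)$.

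**Theorem 1 (Regret Bound).** Let Assumptions 1–4 hold. Let $\delta\in(0,1)$, $L=\log(4/\delta)$ and $K\ge H$. Suppose that

$$
\lambda_0N\ge CK\log(4dKT/\delta),\qquad \lambda_0n\ge CKH\,(H\log|\mathcal A|+L).\tag{3}
$$

Then, with probability at least $1-\delta$,

$$
\mathrm{Reg}(\hat\pi)\le C\left\{\frac{H\beta\epsilon_n}{\sqrt{\lambda_0}}+MH^2\sqrt{\frac{d_*+L}{\lambda_0n}}+MHe^{-K/(3H)}\right\}.\tag{4}
$$

The three terms are the harm estimation error, the sampling error and the initialization bias. The choice $K=\lceil2H\log n\rceil$ absorbs the third term into the second. The bound does not involve $W$, and $\beta$ enters only its first term. Under (3), the algorithm takes $O(nd^2+nd|\mathcal A|)$ arithmetic operations.

The proof of (1) uses concentration bounds for independent transitions, which is our case $T=1$. Theorem 1 allows any $T$ and any dependence compatible with Assumption 1, provided there are enough individuals.

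When $d_*=d$, a second estimator needs a shorter burn-in. It uses two batches of $\lfloor N/4\rfloor$ pairs, one from each half.

**Algorithm 2 (Residual Minimization).**

1. Compute $Q_1$ and $V_1$ as in Algorithm 1, and let $B=\|V_1\|_\infty$.
2. Let $\mathcal F=\{f=w^\top\phi:\|f\|_\infty\le BH\}$ and $V^f=\max_a(Q_1+f)(\cdot,a)$.
3. Choose $\hat f\in\mathcal F$ to minimize $\|f-\gamma\phi^\top\mathrm{LS}_1[V^f(X')]\|_\infty$. Return the greedy policy of $Q_1+\hat f$.

**Proposition 1.** Let Assumptions 1–4 hold, with $\lambda_0N\ge C\log(4dT/\delta)$ and $\lambda_0n\ge H^2(d+L)$. With probability at least $1-\delta$, Algorithm 2 has regret at most

$$C\left\{\frac{H\beta\epsilon_n}{\sqrt{\lambda_0}}+MH^2\sqrt{\frac{d+L}{\lambda_0n}}\right\}.$$

### 3.2 Lower Bound and Minimax Rate

A learner receives the data, $\widehat{\mathrm{HR}}$, $\phi$ and all numerical parameters. In the lower bound it may also know $\mu_b$ and the initial law, and it may return a randomized, history-dependent policy.

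**Theorem 2 (Lower Bound).** Let $T=1$, $\gamma\ge1/2$, $d\ge3$, $\lambda_0\le1/(6d)$ and $\epsilon_n\in[0,1]$. Fix any $n$, $M$, $\beta$, $\mathcal A$ and any copula. For every learner there is an instance satisfying Assumptions 1–4, with $W=MH+\beta$, on which

$$\Pr\{\mathrm{Reg}(\hat\pi)\ge c\,\mathfrak R\}>1/4 .$$

Assumption 3 already forces $\lambda_0\le1/d$, so the restriction on $\lambda_0$ concerns only a constant factor.

Let $\mathcal R_n^*$ be the infimum of those $R$ for which some learner has $\Pr\{\mathrm{Reg}>R\}\le1/4$ on every instance with the given parameters and copula.

**Corollary 1 (Minimax Rate).** In the setting of Theorem 2, if $\lambda_0n\ge CH\log^2d$, then

$$c\,\mathfrak R\le\mathcal R_n^*\le C\,\mathfrak R .$$

### 3.3 Further Discussion on the Harm Term

By Theorem 2, the term linear in $\epsilon_n$ can be reduced only under additional structure. One such structure is the working model of LWS, which has Gaussian marginals and a Gaussian copula. Let $\nu(x,a)=(r(x,a),\sigma^2(x,a))$ be the conditional mean and variance. For $a\ne a'$,

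$$
\mathrm{HR}(x,a)=\Psi(\nu(x,a),\nu(x,a')),\qquad
\Psi=\Phi\left(\frac{r_{a'}-r_a}{\sqrt{\sigma_a^2+\sigma_{a'}^2-2\rho\sigma_a\sigma_{a'}}}\right).
$$

Let $T=1$ and $|\rho|<1$. Suppose that $|r|\le M$, that $0<\underline\sigma\le\sigma\le M$, and that the behavior probabilities satisfy $e(a\mid x)\ge\underline e>0$. Let $\hat\nu$ and $\hat e$ be fitted on an independent sample, obey the same bounds, and have uniform error at most $\varepsilon$. Let $\widehat{\mathrm{HR}}$ and $\nabla_i\hat\Psi(x,a)$ be the plug-in values, with $\widehat{\mathrm{HR}}(x,a')=0$.

We apply the standard orthogonal correction (Chernozhukov et al., 2018). With $Z=(Y-\hat r,\,(Y-\hat r)^2-\hat\sigma^2)$ evaluated at $(X,A)$, define

$$
\psi=\mathbb I\{A\ne a'\}\,\phi(X,A)\,\nabla_1\hat\Psi(X,A)^\top Z+\mathbb I\{A=a'\}\sum_{a\ne a'}\frac{\hat e(a\mid X)}{\hat e(a'\mid X)}\,\phi(X,a)\,\nabla_2\hat\Psi(X,a)^\top Z .
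$$

In step 1 of Algorithm 1, subtract $\beta G_1^+\sum_j\psi_j$, computed on batch $0$, from $w_1$.

**Proposition 2.** In this model, let Assumptions 1, 2, 3(i)–(iii) and condition (3) hold. With probability at least $1-2\delta$, bound (4) holds with $\epsilon_n$ replaced by $C_*\{\varepsilon^2+\sqrt{d/(n\delta)}\}$. Here $C_*$ depends only on $M,\underline\sigma,\underline e$ and $\rho$.

Suppose $\nu$ and $e$ are estimated at the $s$-Hölder rate $(\log n/n)^{s/(2s+D)}$ in state dimension $D$. Bound (1) inherits this nonparametric rate. Proposition 2 gives regret $O_P(n^{-1/2})$ whenever $s>D/2$.

## 4. Discussion

Under completeness and feature coverage, (2) is the statistical cost of harm-penalized policy learning. Three questions remain. Our lower bound uses independent transitions, and long trajectories may be more informative. We do not know whether the burn-in $H\log^2d$ in Corollary 1 is needed. Finally, we make no efficiency claim for Algorithm 2, which is needed only when $d_*=d$ and (3) fails.

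---

# Supplementary Material

For a scalar random variable, $\|\cdot\|_{L^q}$ denotes the $L^q$ norm over the data and the offsets. We use three published inequalities.

* **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with expectation $mI$. Its least eigenvalue is below $m/2$ with probability at most $de^{-m/(8R)}$.
* **Rio's inequality** (Rio, 2009, Proposition 2.1). If $q\ge2$ and $\mathbb E[D\mid S]=0$, then $\|S+D\|_{L^q}^2\le\|S\|_{L^q}^2+(q-1)\|D\|_{L^q}^2$.
* **Dudley's bound** (Vershynin, 2018, Theorem 8.1.6). Suppose the increments of a separable process have sub-Gaussian norm bounded by a metric with covering numbers $\mathcal N(\cdot)$. With probability at least $1-2e^{-x^2}$, its oscillation is at most $C\{\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+x\cdot\mathrm{diam}\}$.

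## S1. Proof of Theorem 1

**Linearity.** Completeness gives $u=\mathcal T0=\theta^\top\phi$ for some $\theta$. It also shows that $P\max_aw^\top\phi(\cdot,a)$ is linear in $\phi$ when $\|w\|_\infty\le W$. By positive homogeneity, this holds for every $w$. So if $v$ is any linear combination of such maxima, then $Pv=\theta[v]^\top\phi$ for a unique vector $\theta[v]$.

Since $u\le M$ and $u(x,a')=r(x,a')\ge-M$, we also have

$$|\max_au(x,a)|\le M.\tag{S1}$$

**An idealized run.** Call a round of batch $k$ *good* if $G_t\succeq m_k\Sigma/2$. Under (3),

$$m_0\ge \frac N8,\qquad m_k\ge\max\Big\{\frac N{16K},\ \frac{N2^{-k/h}}{32h}\Big\}.\tag{S2}$$

Apply matrix Chernoff to $\Sigma^{-1/2}\phi\phi^\top\Sigma^{-1/2}$, with $R=1/\lambda_0$. By (3), all $KT$ rounds are good with probability at least $1-\delta/4$.

We analyze a modified run in which a bad round returns the exact coefficient, namely $\theta$ in batch $0$ and $\theta[v]$ for a response $v(X')$. It agrees with the algorithm whenever all rounds are good.

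Put $v_k=V_k-V_{k-1}$. In the modified run,

$$
Q_1=u+\phi^\top(b+\xi_0),\qquad Q_{k+1}-Q_k=\gamma Pv_k+\phi^\top\xi_k\quad(1\le k<K).\tag{S3}
$$

Here $\xi_k=T^{-1}\sum_{t\text{ good}}G_t^{-1}\sum_j\phi_{tj}\zeta_{tj}$ on batch $k$, where

$$\zeta=Y-r(X,A)\ \ (k=0),\qquad \zeta=\gamma\{v_k(X')-Pv_k(X,A)\}\ \ (k\ge1).$$

The vector $b$ is the same expression on batch $0$, with $\beta(\mathrm{HR}-\widehat{\mathrm{HR}})$ in place of $\zeta$. The least-squares map of a good round has operator norm at most $\sqrt{2/(m_0\lambda_0)}$. Hence

$$\|b\|_2\le\bar b:=\beta\epsilon_n\sqrt{2/\lambda_0}.$$

We will not bound $\|v_k\|_\infty$, since that would cost $\sqrt d$. Instead we keep the supremum outside the moment. Define

$$
p=h\log_2|\mathcal A|+L,\quad s_k=\sup_x\|v_k(x)\|_{L^p},\quad
\sigma_0^2=\frac{CM^2}{\lambda_0n},\quad\sigma_k^2=\frac{8s_k^2}{\lambda_0m_kT}\ \ (k\ge1).
$$

**Lemma S1.** For deterministic vectors $z_k$ and $2\le q\le p$,

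$$\Big\|\sum_{k<K}z_k^\top\xi_k\Big\|_{L^q}^2\le q\sum_{k<K}\|z_k\|_2^2\,\sigma_k^2 .$$

**Proof.** Fix a batch $k$. Then $z_k^\top\xi_k=\sum_{t,j}\alpha_{tj}\zeta_{tj}$, where $\alpha_{tj}=T^{-1}z_k^\top G_t^{-1}\phi_{tj}$ on good rounds and $\alpha_{tj}=0$ otherwise. Thus

$$\sum_j\alpha_{tj}^2\le\frac{2\|z_k\|_2^2}{\lambda_0m_kT^2}.\tag{S4}$$

Let $\mathcal G_t$ be generated by the offsets of this batch and by each of its pairs' records through the state and action of round $t$. The $\alpha_{tj}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the variables $(Y_{tj},X'_{tj})$ are independent across $j$, with outcome mean $r$ and next-state law $P$.

For $k=0$, apply Hoeffding's lemma round by round. It shows that $z_0^\top\xi_0$ is sub-Gaussian with variance proxy $2M^2\|z_0\|_2^2/(\lambda_0m_0T)$. This gives the term $k=0$.

For $k\ge1$, the function $v_k$ depends only on earlier data, so it is independent of batch $k$. Conditionally on $\mathcal G_t$ alone, $\zeta_{tj}$ therefore has $L^q$ norm at most $2s_k$. It is also centered given the earlier data, $\mathcal G_t$ and $(X'_{ti})_{i<j}$.

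Let $S$ be the sum of all terms from earlier batches and earlier rounds. Apply Rio's inequality $m_k$ times under the conditional law given $\mathcal G_t$, and use (S4):

$$
\mathbb E\Big[\big|S+\sum_j\alpha_{tj}\zeta_{tj}\big|^q\,\Big|\,\mathcal G_t\Big]^{2/q}\le\mathbb E\big[|S|^q\mid\mathcal G_t\big]^{2/q}+\frac{q\|z_k\|_2^2\sigma_k^2}{T}.
$$

Taking $L^{q/2}$ norms shows that this round increases the squared $L^q$ norm by at most the last term. Now sum over rounds and batches. $\square$

The next lemma handles policies that depend on the data. In it, $\mathbb E^\pi$ averages over a fresh trajectory with the data held fixed.

**Lemma S2.** Fix an initial law. Let $F$ be a data-dependent function of a path $(x_0,a_0,\dots,a_{\tau-1},x_\tau)$, with $\|F\|_{L^p}\le s$ at every deterministic path. Then there is a random variable $Z$ such that $\|Z\|_{L^p}\le2^{\tau/h}s$ and $\mathbb E^\pi|F|\le Z$ simultaneously for all Markov policies $\pi$.

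**Proof.** Represent each transition as a measurable function of the state, the action and a fresh uniform variable. Let $\Omega$ collect these uniforms and the initial state. It is independent of the data. Given $\Omega$, each action sequence $\mathbf a\in\mathcal A^\tau$ determines a path, and every policy follows one of these paths.

Take $Z=\mathbb E_\Omega\max_{\mathbf a}|F(\mathrm{path}(\Omega,\mathbf a))|$. Jensen's inequality and Fubini's theorem give $\mathbb EZ^p\le|\mathcal A|^\tau s^p$. Finally, $|\mathcal A|^{1/p}\le2^{1/h}$. $\square$

**Lemma S3.** Under (3), $s_k\le12\cdot4^{-k/h}(2M+\bar b)$ for $1\le k\le K$.

**Proof.** By (S1), $|v_1(x)|\le M+\bar b+\max_a|\phi(x,a)^\top\xi_0|$. Lemma S1 and (3) then give

$$s_1\le M+\bar b+|\mathcal A|^{1/p}\sqrt p\,\sigma_0\le2M+\bar b.$$

Let $\pi_k$ be greedy for $Q_k$. Then

$$(Q_{k+1}-Q_k)(x,\pi_k(x))\le v_{k+1}(x)\le(Q_{k+1}-Q_k)(x,\pi_{k+1}(x)).$$

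Let $1\le\tau\le h$ and $k+\tau\le K$. Iterate both inequalities using (S3). This places $v_{k+\tau}(x)$ between the expectations, under two Markov policies started at $x$, of

$$F=\gamma^\tau v_k(x_\tau)+\sum_{t<\tau}\gamma^t\phi(x_t,a_t)^\top\xi_{k+\tau-1-t}.$$

Lemmas S1 and S2 now yield

$$
s_{k+\tau}\le2\gamma^\tau s_k+2\Big(p\sum_{j=k}^{k+\tau-1}\sigma_j^2\Big)^{1/2}\le2\gamma^\tau s_k+\frac1{20}\max_{k\le j<k+\tau}s_j .
$$

The last step uses $\sigma_j^2\le128Ks_j^2/(\lambda_0n)$, which follows from (S2), and $\lambda_0n\ge CKhp$, which follows from (3).

Induction on $\tau$ gives $s_{k+\tau}\le3s_k$. At $\tau=h$ we have $\gamma^h\le e^{-3}$, so $s_{k+h}\le(2e^{-3}+3/20)s_k\le s_k/4$. Therefore $s_k\le3\cdot4^{-\lfloor(k-1)/h\rfloor}s_1\le12\cdot4^{-k/h}s_1$. $\square$

**Proof of Theorem 1.** Let $Q$ be bounded, with $V=\max_aQ(\cdot,a)$ and residual $g=Q-\mathcal TQ$. Substitute $u=Q-\gamma PV-g$ into $J$ and telescope. This gives

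$$J(\pi)\le\mathbb EV(X_0)-\mathbb E^\pi\sum_t\gamma^tg(X_t,A_t),$$

with equality for the greedy policy $\pi_Q$. Hence, as in Xie and Jiang (2020),

$$
\mathrm{Reg}(\pi_Q)\le2\max_{\pi\in\{\pi^*,\pi_Q\}}\mathbb E^\pi\sum_t\gamma^t|g(X_t,A_t)|.\tag{S5}
$$

Summing (S3) shows that the residual of $Q_K$ is

$$g=\phi^\top b+\phi^\top\Xi-\gamma Pv_K,\qquad\Xi=\sum_{k<K}\xi_k.$$

We bound the contributions of these three parts to (S5). The first contributes at most $2H\bar b$.

For the second, Lemma S3 and (S2) give

$$
\sum_{k<K}\sigma_k^2\le\sigma_0^2+\frac{Ch(M+\bar b)^2}{\lambda_0n}\sum_{k\ge1}8^{-k/h}\le\bar\sigma^2:=\frac{CH^2(M+\bar b)^2}{\lambda_0n}.
$$

By Lemma S1, $\|z^\top\Xi\|_{L^q}\le\sqrt q\,\bar\sigma$ whenever $\|z\|_2\le1$ and $2\le q\le p$. There are two cases.

* Suppose $d_*=H\log|\mathcal A|$. Apply Lemma S2 at each time $t$, and note that $\sum_t\gamma^t2^{(t+1)/h}\le CH$. The contribution is dominated by a variable of $L^p$ norm at most $CH\sqrt p\,\bar\sigma$.
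* Suppose $d_*=d$. Take $q=d+L\in[2,p]$ and a $1/2$-net of the unit sphere with at most $5^d$ points. Then $\|\Xi\|_2$ has $L^q$ norm at most $2\cdot5^{d/q}\sqrt q\,\bar\sigma\le10\sqrt q\,\bar\sigma$.

In both cases, Markov's inequality bounds the contribution by $CH\bar\sigma\sqrt{d_*+L}$, except with probability $e^{-L}=\delta/4$.

For the third part, apply Lemma S2 to $v_K(x_{t+1})$ and use Markov's inequality again. Except with probability $\delta/4$, the contribution is at most $CHs_K$. Since $h\le4H$, Lemma S3 bounds this by $CH(M+\bar b)e^{-K/(3H)}$.

Finally, (3) and $K\ge H$ imply $H\sqrt{(d_*+L)/(\lambda_0n)}\le1$. So all terms containing $\bar b$ sum to at most $CH\bar b$, which proves (4). $\square$

## S2. Proof of Theorem 2

We build one family of instances for each term of the sum in (2). Symbols are local to each construction. Actions are randomized given the state, and outcomes are conditionally independent of next states.

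### S2.1 Common Ingredients

**Outcomes that work for every copula.** We describe outcome laws by atoms. Each atom is then replaced by a uniform law on a short centered interval, chosen so that the intervals used by $Y(a)$ and $Y(a')$ are disjoint. One of the two variables always has a single atom. The event $\{Y(a)<Y(a')\}$ is then determined by the other variable alone, so its probability does not depend on the copula.

To give every action at a state the same utility $y$, where $|y|\le M/4$, put $Y(a')$ at $y$. For $a\ne a'$, put $Y(a)$ at $y-M/2$ with probability $q_0=M/\{2(M+\beta)\}$, and at $y+M/2$ otherwise. The harm rate is $q_0$ whatever $y$ is. The utility is $y+M(1-2q_0)/2-\beta q_0=y$.

**Padding.** For each unused coordinate $i\le d$, add an absorbing state with feature $e_i$, utility $0$ and $\mu_b$-mass $\lambda_0$. Put any remaining mass on an absorbing state with feature $0$ and utility $0$. On padded coordinates $\mathcal T$ acts as $w_i\mapsto\gamma w_i$, so completeness is preserved.

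### S2.2 The Sampling Term

Set

$$
k=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\ \lfloor H\rfloor\lfloor\log_2|\mathcal A|\rfloor\Big\},\qquad
\ell=\min\{k,\lfloor\log_2|\mathcal A|\rfloor\},
$$

$$
\eta=\frac1{32}\min\Big\{\frac1{\sqrt{\lambda_0n}},\frac1{H\sqrt k}\Big\}.
$$

Then $k\ge d_*/4$ and $\nu:=\ell/k\ge1/H$. The instances are indexed by $\vartheta\in\{\pm1\}^k$.

**Dynamics.** A state $(\alpha,s,I,z)$ has four parts:

* amplitudes $\alpha\in\{0,e_1,\dots,e_k,k^{-1/2}\mathbf 1\}\subset\mathbb R^k$;
* signs $s\in\{\pm1\}^k$;
* an $\ell$-element set $I\subseteq\{1,\dots,k\}$;
* an index $z\in\{-1,0,1\}$.

Through a fixed surjection $\mathcal A\to\{\pm1\}^\ell$, the action overwrites the signs in $I$. Call the resulting sign vector $\tilde s$. The next state is $(\alpha,\tilde s,I',z')$. Here $I'$ is uniform and, independently, $z'\in\{\pm1\}$ has mean

$$\gamma z+\eta\sum_i\vartheta_i\alpha_i\tilde s_i .$$

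This mean is at most $1-1/(2H)$ in absolute value. Every action has utility $Mz/4$, and $\widehat{\mathrm{HR}}=\mathrm{HR}$. The initial state has $\alpha=k^{-1/2}\mathbf 1$, $s=\mathbf 1$, $z=0$ and uniform $I$.

**Completeness and coverage.** Use the $2k+1$ features

$$\phi_0=z/\sqrt2,\qquad\phi_{i,\varsigma}=\alpha_i\mathbb I\{\tilde s_i=\varsigma\}/\sqrt2\quad(i\le k,\ \varsigma=\pm1).$$

Then $\|\phi\|_2\le1$. Maximization over actions separates over $i\in I'$, and each $i$ lies in $I'$ with probability $\nu$. So $\mathcal T(w^\top\phi)=\tilde w^\top\phi$, where

$$
\tilde w_0=\frac{\sqrt2M}4+\gamma^2w_0,\qquad
\tilde w_{i,\varsigma}=\gamma\big\{(1-\nu)w_{i,\varsigma}+\nu\max(w_{i,1},w_{i,-1})+\eta\vartheta_i\varsigma w_0\big\}.
$$

Since $W\ge MH$ and $\gamma(1+\eta)\le1$, the box $\|w\|_\infty\le W$ is mapped into itself.

For each $(i,\varsigma)$, give mass $2\lambda_0$ to a state-action pair with $\alpha=e_i$, $\tilde s_i=\varsigma$ and $z=0$. Give mass $2\lambda_0$ to a pair with $\alpha=0$ and $z=1$. Together with the padded coordinates, this uses mass at most $2d\lambda_0\le1$ and gives $\Sigma=\lambda_0I$.

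**Regret.** Let $\mathsf t$ be an independent time with $\Pr(\mathsf t=t)=(1-\gamma)\gamma^t$. Let $E_i$ be the event that $i\in I_t$ for some $t\le\mathsf t$. Under every policy and every $\vartheta$,

$$\Pr(E_i)=p_0:=\frac{\nu}{1-\gamma+\gamma\nu}\ge\frac12.$$

Summing the recursion for $\mathbb Ez_t$ gives

$$J(\pi)=\frac{M\gamma H^2\eta}{4(1+\gamma)\sqrt k}\sum_i\mathbb E^\pi[\vartheta_i\tilde s_{\mathsf t,i}].$$

Outside $E_i$, the sign $\tilde s_{\mathsf t,i}$ has its initial value. The optimal policy writes $\vartheta_i$ whenever it can. Therefore

$$
\mathrm{Reg}(\pi)=\frac{\Lambda}{kp_0}\sum_i\Pr{}^\pi(E_i,\ \tilde s_{\mathsf t,i}\ne\vartheta_i)\le\Lambda,\qquad
\Lambda=\frac{M\gamma H^2\eta\sqrt k\,p_0}{2(1+\gamma)}\ge\frac{MH^2\eta\sqrt k}{12}.
$$

**Information.** We use Assouad's method. The learned policy can gain information while it runs. So we consider the joint law of the data, the learner's randomness, $\mathsf t$, and the deployed trajectory through time $\mathsf t$.

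The Kullback–Leibler divergence between sign variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Flipping $\vartheta_i$ affects only those data transitions with $\alpha=e_i$, which have mass $4\lambda_0$. It also changes the mean of $z'$ in each deployed step by $2\eta/\sqrt k$. Since $\mathbb E\mathsf t\le H$, the chain rule bounds the divergence by

$$
4\lambda_0n\frac{4\eta^2}{1-\eta^2}+H\cdot2H\cdot\frac{4\eta^2}k\le\frac{17+8}{1024}<\frac1{32}.
$$

By Pinsker's inequality, the total variation distance is at most $1/8$. The probabilities of $\{E_i,\ \tilde s_{\mathsf t,i}\ne\vartheta_i\}$ under the two neighboring instances thus sum to at least $p_0-1/8\ge3p_0/4$.

Averaging over $\vartheta$ shows that some instance has expected regret at least $3\Lambda/8$. Since the regret is at most $\Lambda$, on that instance it is at least $\Lambda/8$ with probability at least $2/7$. Finally,

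$$\Lambda/8\ge c\min\Big\{MH,\ MH^2\sqrt{d_*/(\lambda_0n)}\Big\}.\tag{S6}$$

### S2.3 The Harm Term

We may assume $\epsilon_n>0$. Set

$$\eta=\min\Big\{\frac{\epsilon_n}{26},\frac{M\sqrt{\lambda_0}}{2\beta}\Big\},\qquad\kappa=\frac{\beta\eta}{2\sqrt{\lambda_0}}.$$

Then $\kappa\le M/4$. Since $\lambda_0\le1/16$, also $\beta\eta\le M/8$. The unknown parameter is a sign $\vartheta$.

**Dynamics.** Transitions are deterministic, and there are three kinds of states.

* The absorbing states $y\in\{0,\pm2\sqrt{\lambda_0},\pm1\}$ have feature $ye_1$ and utility $\vartheta\kappa y$.
* The initial state has utility $0$. Action $a'$ has feature $e_3$ and leads to $y=1$. All other actions have feature $-e_3$ and lead to $y=-1$.
* The *study states* are $(j,s)$, with $1\le j\le4n^2$ and $s=\pm1$. Action $a'$ has feature $0$ and leads to $y=0$. All other actions have feature $2s\sqrt{\lambda_0}\,e_1+e_2/2$ and lead to $y=2s\sqrt{\lambda_0}$.

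All features have norm at most $1$. The law $\mu_b$ gives mass $\lambda_0$ to the initial state. It gives mass $1/2$ to a uniform study state, at which $a'$ is taken with probability $1/2$. The first three coordinates then have Gram matrix $\mathrm{diag}(\lambda_0,1/16,\lambda_0)\succeq\lambda_0I$.

**Outcomes at study states.** Each study state has its own hidden sign $\omega$. For $a\ne a'$, put $Y(a)$ at $\omega\beta\eta$. With $\tau=-\vartheta s\eta$ and $q=(1-2\eta)/4$, give $Y(a')$ the following law.

| Location | $-M/2$ | $-M/4$ | $0$ | $M/4$ | $M/2$ |
|---|---|---|---|---|---|
| Mass | $q-\omega(\tau-2\eta)$ | $q+2\omega(\tau-2\eta)$ | $2\eta-2\omega\tau$ | $q+2\omega(\tau+2\eta)$ | $q-\omega(\tau+2\eta)$ |

The masses are nonnegative because $\eta\le1/26$. They sum to one, and the mean is zero. Adding the masses to the right of $\omega\beta\eta$ gives, for $a\ne a'$,

$$\mathrm{HR}=\tfrac12+\tau+\omega\eta,\qquad u=\omega\beta\eta-\beta\,\mathrm{HR}=-\tfrac\beta2+\vartheta s\beta\eta .$$

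The hidden sign cancels, and $u=(\vartheta\kappa e_1-\beta e_2)^\top\phi$ everywhere. On the first three coordinates, $\mathcal T$ maps $w$ to $(\vartheta\kappa+\gamma w_1,\,-\beta,\,\gamma w_1)$. So completeness holds with $W=MH+\beta$.

Let $\widehat{\mathrm{HR}}=1/2$ for non-reference actions at study states, and let it be exact elsewhere. Its error is at most $2\eta\le\epsilon_n$. It is the same function in all instances.

**Information.** Draw the hidden signs independently and uniformly. After averaging over $\omega$, the law of one observation at a study state does not depend on $\vartheta$. The other states sampled by $\mu_b$ carry no information about $\vartheta$. A study state is repeated with probability at most $1/4$. Hence the two mixture laws of the data are within total variation $1/4$.

Average over $\vartheta$ and the hidden signs. With probability at least $3/8$, the learned policy puts at least half of its first-step probability on actions leading to $y=-\vartheta$. The same is therefore true for some fixed instance. A wrong first action loses $2\gamma H\kappa$, so on this event

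$$\mathrm{Reg}(\hat\pi)\ge\gamma H\kappa\ge c\min\big\{MH,\ H\beta\epsilon_n/\sqrt{\lambda_0}\big\}.\tag{S7}$$

The larger of the bounds (S6) and (S7) is at least $c\,\mathfrak R$. $\square$

## S3. Additional Technical Proofs

### S3.1 Proof of Proposition 1

Use the idealized run of Section S1. It agrees with the algorithm except with probability $\delta/4$. The sub-Gaussian bound for $\xi_0$ and a $1/2$-net give, except with probability $\delta/4$,

$$\iota:=\|w_1-\theta\|_2\le\bar b+CM\sqrt{(d+L)/(\lambda_0n)}.$$

By (S1), $B\le M+\iota\le CM+\bar b$.

The map $f\mapsto\gamma PV^f$ is a sup-norm contraction. Its values are linear in $\phi$ and bounded by $\gamma(B+BH)\le BH$. It therefore has a fixed point $f^*\in\mathcal F$.

Condition on $Q_1$, and consider the process

$$Z(z,f)=z^\top\{\mathrm{LS}_1[V^f(X')]-\theta[V^f]\},\qquad\|z\|_2\le1,\ f\in\mathcal F.$$

We have $\|V^f\|_\infty\le2BH$ and $\|V^f-V^{f'}\|_\infty\le\|f-f'\|_\infty$. By (S4) and Hoeffding's lemma, the increments of $Z$ have sub-Gaussian norm at most

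$$C\,\frac{BH\|z-z'\|_2+\|f-f'\|_\infty}{\sqrt{\lambda_0n}}.$$

The index set is a product of two balls in $d$-dimensional normed spaces. At relative scale $\varepsilon\le1$, it is covered by $(3/\varepsilon)^{2d}$ points. Since $Z(0,f)=0$, Dudley's bound gives, except with probability $\delta/4$,

$$\sup|Z|\le\Delta:=CBH\sqrt{(d+L)/(\lambda_0n)}.$$

The objective of Algorithm 2 is thus at most $\Delta$ at $f^*$, and hence at $\hat f$. It follows that $\|\hat f-\gamma PV^{\hat f}\|_\infty\le2\Delta$. So the residual of $Q_1+\hat f$ is bounded by $\iota+2\Delta$, and (S5) bounds the regret by $2H(\iota+2\Delta)$. The condition $\lambda_0n\ge H^2(d+L)$ absorbs the cross term in $\bar b$. $\square$

### S3.2 Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, take $\delta=1/4$. Always playing $a'$ has regret at most $2MH$. We may therefore assume that $\varrho=H\sqrt{d_*/(\lambda_0n)}$ is below a small universal constant. If $d_*=d$, Proposition 1 applies.

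Otherwise, use Theorem 1 with $K=\lceil3H\log(1/\varrho)\rceil$. The last term of (4) is then at most $MH\varrho$. The second condition in (3) holds because

$$\frac{KH^2\log|\mathcal A|}{\lambda_0n}\le C\varrho^2\log(1/\varrho).$$

For the first condition, put $y=\lambda_0n/H\ge H/\varrho^2$. Then

$$K\log(16dK)\le CH(\log y)(\log d+\log y).$$

This is a sufficiently small multiple of $Hy=\lambda_0n$ once $y\ge C\log^2d$. $\square$

### S3.3 Proof of Proposition 2

On a good round, the corrected estimator is $w_1=\theta+\xi_0+b$, where

$$b=-\beta m_0G_1^{-1}\bar\chi,\qquad\chi=\phi(X,A)(\widehat{\mathrm{HR}}-\mathrm{HR})(X,A)+\psi,$$

and $\bar\chi$ is the sample mean. Since $G_1\succeq m_0\Sigma/2$, we have $\|b\|_2\le2\beta\lambda_0^{-1/2}\|\Sigma^{-1/2}\bar\chi\|_2$.

Note that $\mathbb E[Z\mid X,A]=\nu-\hat\nu+(0,(r-\hat r)^2)$. Conditionally on the pilot estimators, it follows that $\mathbb E\chi=\mathbb E_{\mu_b}[\phi R]$. Here $R(x,a')=0$, and for $a\ne a'$,

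$$
R=\widehat{\mathrm{HR}}-\mathrm{HR}+\nabla_1\hat\Psi^\top(\nu-\hat\nu)(x,a)+\frac{\hat e(a\mid x)\,e(a'\mid x)}{\hat e(a'\mid x)\,e(a\mid x)}\nabla_2\hat\Psi^\top(\nu-\hat\nu)(x,a')+O(\varepsilon^2).
$$

The ratio equals $1+O(\varepsilon)$. The function $\Psi$ has bounded first and second derivatives on its compact convex domain. Taylor's theorem therefore gives $|R|\le C_*\varepsilon^2$, and Cauchy–Schwarz gives $\|\Sigma^{-1/2}\mathbb E\chi\|_2\le C_*\varepsilon^2$.

The conditional second moments of $Z$ are bounded and $e\ge\underline e$. Hence

$$\mathbb E\|\Sigma^{-1/2}\chi\|_2^2\le C_*\,\mathbb E_{\mu_b}[\phi^\top\Sigma^{-1}\phi]=C_*d.$$

By Chebyshev's inequality, except with probability $\delta$,

$$\|b\|_2\le C_*\beta\lambda_0^{-1/2}\{\varepsilon^2+\sqrt{d/(n\delta)}\}.$$

In the idealized run, set $b=0$ on the exceptional event. Section S1 uses only two facts about $b$: it has a deterministic norm bound, and it is independent of the later batches. That proof therefore applies with this new value of $\bar b$. $\square$
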